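# LAST-ITERATE RATES OF THE SELF-ADAPTIVE HALPERN METHOD FOR MULTIPLE-SETS SPLIT PROBLEMS IN REAL HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine when the self-adaptive Halpern method of Abass has a dimension-free rate for the residual of its last iterate. We take equal weights, constant relaxation and safeguard parameters and nonincreasing anchoring coefficients, and we start at the anchor. The norm of the linear operator and the initial distance to the solution set are kept bounded. For split feasibility problems with $N$ sets in the domain and $M$ sets in the range, a uniform rate exists if and only if $\min\{N,M\}=1$. In that case the residual is $O(n^{-1/9})$ for anchoring coefficients of order $1/n$. When $N,M\ge2$, the worst-case residual exceeds a positive constant at every iteration, and on a single problem in $\ell_2$ it can decay arbitrarily slowly along a subsequence. For split monotone variational inclusions, the same failure occurs already when $N=M=1$. Interchanging a square and an average in the step size restores the rate for all multiple-sets split feasibility problems.

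**MSC:** 47H09; 47J25; 65K10; 90C25.

**keywords:** Multiple-sets split feasibility problem, split monotone variational inclusion, Halpern method, self-adaptive step size, asymptotic regularity.

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $F:H_1\to H_2$ be bounded and linear. Given closed convex sets $C_i\subset H_1$ and $Q_j\subset H_2$, the Multiple-Sets Split Feasibility Problem (MSSFP) of Censor et al. [6] asks for

$$x\in\bigcap_{i=1}^N C_i\quad\text{with}\quad Fx\in\bigcap_{j=1}^M Q_j.\tag{1}$$

López et al. [11] solved the case $N=M=1$ with a step size that does not involve $\|F\|$, and Zhao and Yang [17] used such a step size for (1). Moudafi [12] replaced the sets by monotone inclusions. Later, Abass [1] introduced the Multiple-Sets Split Monotone Variational Inclusion Problem (MSSMVIP)

$$0\in(f_i+A_i)x\quad(1\le i\le N),\qquad 0\in(g_j+B_j)Fx\quad(1\le j\le M).\tag{2}$$

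Here $A_i,B_j$ are maximal monotone and $f_i,g_j$ are inverse strongly monotone. We denote the solution set by $\Omega$. Problem (1) is the case in which $f_i=g_j=0$ and $A_i,B_j$ are normal cones.

Put $T_i=J_\lambda^{A_i}(I-\lambda f_i)$ and $U_j=J_\lambda^{B_j}(I-\lambda g_j)$. Abass proved strong convergence of a Halpern method which, for equal weights and constant parameters, uses at a point $y$ the step size

$$\xi=\mu\frac{\|r\|^2}{\|F^*r\|^2+\eta},\qquad r=\frac1M\sum_{j=1}^M(Fy-U_jFy).\tag{3}$$

This rule has two notable features. The safeguard $\eta>0$ makes the step size small whenever $r$ is small. Also, the $M$ residual vectors are averaged before the square is taken, so they can cancel.

Convergence in norm can be arbitrarily slow even for alternating projections [5]. One therefore looks for a rate for the residual

$$\operatorname{Res}(x)=\max_{i,j}\big\{\|x-T_ix\|,\ \|Fx-U_jFx\|\big\},$$

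which for (1) is the largest distance to a constraint set. We ask: *does the method with step size (3) have a uniform rate for $\operatorname{Res}(x_n)$, and does the passage from one set to multiple sets affect the answer?*

For the Halpern iteration of a fixed nonexpansive mapping, Sabach and Shtern [14] and Lieder [10] proved that the fixed point residual is $O(1/n)$. Recently, He and Dong [7] extended Lieder's tight bound to arbitrary starting points. Barros et al. [3] obtained rates for quasi-nonexpansive projection schemes in finite dimension under Hölder error bounds. In the negative direction, Kornowski and Shamir [9] showed that occasional very long steps can rule out every last-iterate rate for gradient descent. These results do not decide our question: (3) depends on the iterate, we assume no error bound, and the safeguard excludes long steps where the residual is small.

**Remark 1.** *Our contributions, all under Assumption 1 below, are the following.*

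1. *If one of the two spaces carries a single convex set, there is a dimension-free rate, whatever inclusions are posed in the other space (Theorem 1).*
2. *For (1) with $N,M\ge2$, and for (2) with any $N,M$, the worst-case residual is bounded below independently of $n$ (Theorem 2). The examples have dimension $O(\log\log n)$, and all their step sizes are at most $\|F\|^{-2}$. The dimension cannot be kept bounded (Proposition 1).*
3. *In the same cases, any prescribed rate fails on a single problem in $\ell_2$ (Theorem 3).*
4. *Squaring before averaging in the numerator of (3) gives a rate for (1) for all $N,M$ (Corollary 2).*

Our examples are chains of planar convex functions whose gradient flows turn a vector through a right angle with little loss of length. This idea is due to Baillon [2], and Hundal [8] used a related one for projections. Their chains slow down, and this prevents convergence in norm. Our chain has to speed up, and we achieve this by making the step size (3) act as a switch. The resulting pattern of long delays and abrupt transfers is analogous to Tao's cascade for an averaged Navier–Stokes equation [15].

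## 2 Preliminaries

We write $s_+=\max\{s,0\}$, $J_\lambda^A=(I+\lambda A)^{-1}$, $P_C$ for the metric projection onto $C$, and $N_C$ for its normal cone. For a proper lower semicontinuous convex function $\Psi$, we write $\operatorname{prox}_\Psi=(I+\partial\Psi)^{-1}$.

**Lemma 1.** [4] *The following hold in a real Hilbert space.*

(i) *If $T$ is nonexpansive and $V=I-T$, then $\|Vx-Vy\|^2\le2\langle Vx-Vy,x-y\rangle$.*

(ii) *If $A$ is maximal monotone and $f$ is $\lambda/2$-inverse strongly monotone, then $J_\lambda^A(I-\lambda f)$ is nonexpansive and its fixed points are the zeros of $f+A$.*

(iii) *If $V$ is the gradient of a convex function and is $1$-Lipschitz, then $I-V$ is nonexpansive.*

(iv) *If $G$ is monotone, continuous and everywhere defined, and $C$ is nonempty, closed and convex, then $G+N_C$ is maximal monotone.*

**Lemma 2.** [16] *Let $\phi_n\in(0,1)$ with $\sum\phi_n=\infty$. If $e_n\ge0$ and $e_{n+1}\le(1-\phi_n)e_n+o(\phi_n)$, then $e_n\to0$.*

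**Lemma 3.** *Let $h:H\to[0,\infty)$ be convex and continuous, and let $E^\pm=\{(z,s):\pm s\ge h(z)\}$. Then $P_{E^\pm}(z,0)=(z',\pm h(z'))$, where $z'=\operatorname{prox}_{h^2/2}z$.*

**Proof** Minimizing $\|z-z'\|^2+s^2$ over $(z',s)\in E^\pm$ first in $s$ leaves $\|z-z'\|^2+h(z')^2$. ∎

## 3 Main Results

In this section, we first prove the rate and then construct the problems on which no rate holds.

**Assumption 1.**

1. *The operators $A_i,B_j$ are maximal monotone, and $f_i,g_j$ are $\lambda/2$-inverse strongly monotone, where $\lambda>0$.*
2. *$\|F\|\le2$, and there is $x^*\in\Omega$ with $\|u-x^*\|\le1$, where $u$ is the anchor.*
3. *$\gamma,\mu\in(0,1)$ and $\eta>0$ are fixed.*
4. *$\{\phi_n\}\subset(0,1)$ is a fixed nonincreasing sequence with $\phi_n\to0$ and $\sum\phi_n=\infty$.*

The numbers in item 2 are a normalization, since rescaling the two spaces only changes $\eta$. The values $\gamma=0.5$, $\mu=0.9$, $\eta=0.1$, $\phi_n=1/(n+5)$ used in [1] are covered. Put

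$$a=I-\frac1N\sum_iT_i,\qquad R=I-\frac1M\sum_jU_j,\qquad G=F^*RF.$$

With equal weights, the method of [1] reads as follows.

**Algorithm 1.** Self-Adaptive Halpern Method. Set $x_1=u$.

*Step 1:* Compute $y_n=x_n-(1-\gamma)a(x_n)$ and $r_n=RFy_n$.

*Step 2:* Compute $\xi_n=\mu\|r_n\|^2/(\|F^*r_n\|^2+\eta)$ and $t_n=y_n-\xi_nF^*r_n$.

*Step 3:* Set $x_{n+1}=\phi_nu+(1-\phi_n)t_n$.

The letters $c,L$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive constants that depend only on $\gamma,\mu,\eta,N,M$. Let $\mathbb B$ be the closed unit ball about $x^*$, and put

$$d_n=\|a(x_n)\|^2+\|r_n\|^4.$$

Note that $\operatorname{Res}$ and $RF$ are $4$-Lipschitz.

**Lemma 4.** *Suppose that Assumption 1 holds. Then:*

(i) *$x_n,y_n,t_n\in\mathbb B$, $\ \xi_n\asymp\|r_n\|^2$, and $\|t_n-x^*\|^2\le\|x_n-x^*\|^2-cd_n$;*

(ii) *$\|r_n\|\lesssim\operatorname{Res}(x_n)\lesssim d_n^{1/8}$;*

(iii) *if $1\le m<n$ and $m\phi_{n-m}\le1$, then $\sum_{k=n-m}^{n-1}d_k\lesssim1$.*

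**Proof** Lemma 1(i) gives

$$\frac1N\sum_i\|x-T_ix\|^2\le2\langle a(x),x-x^*\rangle,\qquad \frac1M\sum_j\|Fx-U_jFx\|^2\le2\langle Gx,x-x^*\rangle.\tag{4}$$

Hence, for $y=x-(1-\gamma)a(x)$, $r=RFy$ and any $\xi\ge0$,

$$\begin{aligned}\|y-x^*\|^2&\le\|x-x^*\|^2-\frac{\gamma(1-\gamma)}N\sum_i\|x-T_ix\|^2,\\ \|y-\xi F^*r-x^*\|^2&\le\|y-x^*\|^2-\xi\|r\|^2+\xi^2\|F^*r\|^2.\end{aligned}\tag{5}$$

Since $\xi_n\|F^*r_n\|^2\le\mu\|r_n\|^2$, each step of the algorithm maps $\mathbb B$ into itself. Thus $\|r_n\|\le4$, and (i) follows. Part (ii) follows from (4) and $\|RFx_n-r_n\|\le4\|a(x_n)\|$. For (iii), sum the inequalities $\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-cd_k+\phi_k$. ∎

**Theorem 1.** *Suppose that Assumption 1 holds, and that either $M=1$ and $U_1=P_Q$, or $N=1$ and $T_1=P_C$, for a closed convex set $Q$ or $C$. Then*

$$\operatorname{Res}(x_n)\lesssim\big(\phi_{\lceil n/2\rceil}+1/n\big)^{1/9}.\tag{6}$$

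**Proof** Fix an index $l$ and put $\sigma=d_l^{1/8}$. We shall construct numbers $E_k$, $k\ge l$, with

$$E_l\lesssim\sigma,\qquad\operatorname{Res}(x_k)\lesssim E_k,\qquad E_{k+1}\le(1+Ld_k)E_k+L\phi_k.\tag{7}$$

To see that this suffices, let $\theta=\phi_{\lceil n/2\rceil}+1/n$. Since $\operatorname{Res}\le4$ on $\mathbb B$, we may assume $\theta\le1/8$. Apply Lemma 4(iii) with $m=\lfloor\theta^{-8/9}/2\rfloor\le n/2$, and choose $l\in[n-m,n)$ with $d_l\lesssim1/m$. Then (7) gives $\operatorname{Res}(x_n)\lesssim m^{-1/8}+m\theta\lesssim\theta^{1/9}$.

*Case 1: $M=1$ and $U_1=P_Q$.* Put $\chi(s)=\min\{\mu s^2/\eta,1/12\}$ and $Vx=\chi(\|RFx\|)Gx$. Then $V$ is the gradient of the convex function $\int_0^{\operatorname{dist}(Fx,Q)}s\chi(s)\,ds$. The map $r\mapsto\chi(\|r\|)r$ is $1/4$-Lipschitz and $R=I-P_Q$ is nonexpansive, so $V$ is $1$-Lipschitz. By Lemma 1(iii), the mapping

$$\bar T=(I-V)(I-(1-\gamma)a)$$

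is nonexpansive. Using (5) with $\xi=\chi(\|r\|)$, we get for $x\in\mathbb B$

$$\operatorname{Res}(x)^4\lesssim\|x-x^*\|^2-\|\bar Tx-x^*\|^2\le2\|x-\bar Tx\|.$$

Let $\bar x_k=\bar T^{k-l}x_l$. Since $\|\bar x_k-\bar T\bar x_k\|\le\|x_l-\bar Tx_l\|\lesssim d_l^{1/2}$, we have $\operatorname{Res}(\bar x_k)\lesssim\sigma$. So $E_k=\|x_k-\bar x_k\|+\sigma$ has the first two properties in (7).

Moreover, $|\xi_k-\chi(\|r_k\|)|\lesssim\|r_k\|^4$, and therefore $\|t_k-\bar Tx_k\|\lesssim\|r_k\|^5\lesssim d_kE_k$. Together with $\|x_{k+1}-t_k\|\le2\phi_k$, this gives the third property.

*Case 2: $N=1$ and $T_1=P_C$.* Put $z_k=P_Cx_k$ and $a_k=x_k-z_k\in N_C(z_k)$. Start from $\bar x_l=z_l$ and $e_l=Gz_l$, and use Lemma 1(iv) to define the resolvent steps

$$\bar x_{k+1}=\bar x_k-\xi_ke_{k+1},\qquad e_{k+1}\in(G+N_C)\bar x_{k+1}.$$

If $\xi_k=0$, take $e_{k+1}=e_k$. Monotonicity gives $\bar x_k\in\mathbb B\cap C$ and $\|e_{k+1}\|\le\|e_k\|\le\|e_l\|\lesssim\sigma^2$. Since $\langle G\bar x_k,\bar x_k-x^*\rangle\le\langle e_k,\bar x_k-x^*\rangle$, (4) yields $\operatorname{Res}(\bar x_k)\lesssim\sigma$. With $\Delta_k=\|x_k-\bar x_k\|$, it follows that

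$$\|r_k\|\lesssim\operatorname{Res}(x_k)\lesssim\Delta_k+\sigma.$$

Let $q_k=(1-\gamma)a_k+\xi_kGz_k-\xi_ke_{k+1}$ and $\zeta_k=\xi_k(\Delta_k+\sigma)$. The monotonicity of $\xi_kG+N_C$ gives $\langle q_k,z_k-\bar x_{k+1}\rangle\ge0$. Also,

$$\begin{aligned}t_k-\bar x_{k+1}&=(x_k-\bar x_k)-q_k-\xi_k(Gy_k-Gz_k),\\ x_k-\bar x_k&=(z_k-\bar x_{k+1})+(a_k-\xi_ke_{k+1}).\end{aligned}$$

Here $\|Gy_k-Gz_k\|\lesssim\|a_k\|$, and both $q_k$ and $a_k-\xi_ke_{k+1}$ have norm $\lesssim\|a_k\|+\zeta_k$. Expanding the square, we obtain a constant $L_1$ with

$$\|t_k-\bar x_{k+1}\|^2\le\Delta_k^2+L_1(\|a_k\|^2+\zeta_k^2).$$

Next, $\|t_k-z_k\|\le\gamma\|a_k\|+2\xi_k\|r_k\|$, so $\operatorname{dist}(t_k,C)^2\le\gamma\|a_k\|^2+L\zeta_k^2$. Put $\Lambda=L_1/(1-\gamma)$ and $E_k^2=\Delta_k^2+\Lambda\|a_k\|^2+\sigma^2$. Since $\zeta_k^2\lesssim d_kE_k^2$,

$$\|t_k-\bar x_{k+1}\|^2+\Lambda\operatorname{dist}(t_k,C)^2+\sigma^2\le(1+Ld_k)E_k^2.$$

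Now (7) follows from $\|x_{k+1}-t_k\|\le2\phi_k$. ∎

We turn to the lower bounds, beginning with a variant of Baillon's planar function. For small $\varepsilon>0$, put $p=\sqrt{\log(1/\varepsilon)}$, $\delta=2/p$, and

$$\psi_\varepsilon(X,Y)=\Big(\max_{0\le t\le1}\big[(p+1)t^pX-pt^{p+1}(X+Y)\big]-\varepsilon\Big)_+,$$

$$\Phi_\varepsilon(X,Y)=\sqrt{(X-\delta)_+^2+(Y+\delta)^2}.$$

The function $\psi_\varepsilon$ is convex and vanishes near $0$. The function $\Phi_\varepsilon$ is $1$-Lipschitz, and it is nondecreasing in each variable on the nonnegative quadrant.

**Lemma 5.** *Let $\varepsilon$ be sufficiently small, $0<\omega\le\varepsilon^2$ and $z=(X,Y)$. Write $\operatorname{prox}_{\omega\psi_\varepsilon^2/2}z=(X-v,Y+w)$. Then $\|(v,w)\|\le4\omega p^2\|z\|$. If $X,Y\ge0$ and $\|z\|\le1$, then also:*

(i) *$0\le v\le\omega(X-\varepsilon)_+$ and $0\le w\le\omega p(X-\varepsilon)_+$;*

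(ii) *$w\ge\omega\varepsilon^2$ if $X\ge\delta$;*

(iii) *$v\le w/2$ if $X\ge1/2$ and $Y\le\varepsilon$;*

(iv) *$\Phi_\varepsilon(X-\theta v,Y+\theta w)\ge\Phi_\varepsilon(X,Y)$ for all $\theta\ge0$.*

**Proof** Write $\psi=\psi_\varepsilon$, and let $z'=(X',Y')$ be the proximal point. Then $\|z'\|\le\|z\|$ and $(v,-w)\in\omega\psi(z')\partial\psi(z')$. The linear forms in the maximum have gradients

$$\big(t^p(p+1-pt),\,-pt^{p+1}\big)\in[0,1]\times[-p,0],$$

so $\partial\psi$ takes its values in this rectangle. This proves the first assertion. If $X,Y\ge0$, it also gives $X'\le X$ and $Y'\ge0$. Hence $\psi(z')\le(X-\varepsilon)_+$, which proves (i). In particular, $X'\ge X/2$ and $X'\ge(X-\delta)_+$.

If $X'>0$, the maximum at $z'$ is attained only at $t=X'/(X'+Y')$, and it equals $X't^p$. So whenever $\psi(z')>0$,

$$w=\omega(X't^p-\varepsilon)\,pt^{p+1},\qquad vX'=w\Big(Y'+\frac{X'+Y'}p\Big).\tag{8}$$

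If $X\ge\delta$, then $X'\ge1/p$ and $t\ge1/(2p)$. For small $\varepsilon$ we have $(2p)^{-p-1}\ge\varepsilon$. Thus $X't^p\ge2\varepsilon$ and $pt^{p+1}\ge\varepsilon$, proving (ii).

In (iii) we have $X'\ge1/4$ and $Y'\le2\varepsilon$, so (8) gives $v/w\le1/p+16\varepsilon\le1/2$.

Finally, (8) gives $v(X-\delta)_+\le w(Y+\omega p+\sqrt2/p)\le w(Y+\delta)$, and this is trivial if $\psi(z')=0$. So the convex function $\Phi_\varepsilon^2$ has nonnegative derivative at $z$ in the direction $(-v,w)$, proving (iv). ∎

**Definition 1.** *Let $0<\varepsilon_0\le\dots\le\varepsilon_K\le\varepsilon_*$, with $\varepsilon_*$ small. The corresponding chain problem has $N=M=1$. The space $H_1=\mathbb R^{2K+3}$ has ordered coordinates $X_0,Y_0,\dots,X_K,Y_K,X_{K+1}$, the anchor is $u=(1,0,\dots,0)$, and $H_2=H_1\times\mathbb R^{K+1}$. We set*

$$Fx=\Big(x,\big(\varepsilon_k^{40}(Y_k-X_{k+1}/\varepsilon_k)\big)_{k=0}^K\Big),\qquad f=g=0,\qquad \lambda A=\partial\Psi_1,\qquad \lambda B=\partial\Psi_2,$$

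$$\Psi_1(x)=\frac12\sum_{k=0}^K\varepsilon_k^{150}\psi_{\varepsilon_k}(Y_k,X_{k+1})^2,\qquad \Psi_2(x,h)=\sum_{k=0}^K\Big(\frac12\varepsilon_k^{60}\psi_{\varepsilon_k}(X_k,Y_k)^2+\iota_k(h_k)\Big),$$

*where $\iota_k$ is the indicator function of $(-\infty,\varepsilon_k^{41}/2]$.*

Write $p_k,\delta_k$ for the parameters belonging to $\varepsilon_k$, and define the *switches*

$$s_k(x)=(Y_k-\varepsilon_k/2-X_{k+1}/\varepsilon_k)_+.$$

The last $K+1$ components of $RFx$ are $\varepsilon_k^{40}s_k(x)$. For small $\varepsilon_*$, Assumption 1 holds with $x^*=0$, and Lemma 5 gives $\|RFx\|\le\varepsilon_*\|x\|$. We always take $\varepsilon_*^2\le\eta/4$, so that $\xi_n\le1/4$.

One iteration consists of the following moves, in this order. Each of the first three is made for all $k$.

- $\mathsf A_k$ adds $(1-\gamma)(-v,w)$ to $(Y_k,X_{k+1})$. Here $v,w$ come from Lemma 5 with $\omega=\varepsilon_k^{150}$, evaluated at $x_n$.
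- $\mathsf B_k$ adds $\xi_n(-v,w)$ to $(X_k,Y_k)$. Here $v,w$ come from Lemma 5 with $\omega=\varepsilon_k^{60}$, evaluated at $y_n$.
- $\mathsf S_k$ adds $\xi_n\varepsilon_k^{80}s_k(y_n)(-1,1/\varepsilon_k)$ to $(Y_k,X_{k+1})$.
- $\mathsf H$ multiplies all coordinates by $1-\phi_n$ and adds $\phi_n$ to $X_0$.

By (5) and Lemma 5(i), the iteration preserves the set $\mathcal K$ of nonnegative vectors of norm at most $1$. On this set, $\mathsf A_k$ is idle if $Y_k\le\varepsilon_k$, and $\mathsf B_k$ is idle if $X_k\le\varepsilon_k$. Also, $s_k=0$ if $Y_k\le\varepsilon_k/2$ or $X_{k+1}\ge\varepsilon_k$.

The exponents are chosen so that $\mathsf B_k$ is much faster than $\mathsf A_k$ when the switch is on, while $\mathsf A_k$ is much faster than $\mathsf B_{k+1}$ when it is off. Call $x\in\mathcal K$ *$k$-ready* if $X_k\ge3/4$, $Y_k\le\varepsilon_k/4$, and all coordinates after $Y_k$ vanish.

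**Lemma 6.** *Let $\varepsilon_*$ be sufficiently small in terms of $\gamma,\mu,\eta$. Let $K'\le K$, and suppose that $\varepsilon_{k+1}=\varepsilon_k^{9/10}$ for $k<K'$. Start the iteration at any index $n_0$ from a $0$-ready point with $X_0\ge7/8$. Then there are indices $n_0<n_1<\dots<n_{K'}$ such that $x_{n_k}$ is $k$-ready. Moreover, if $k<K'$ and $n_k\le n<n_{k+1}$, then*

$$\operatorname{Res}(x_n)\ge\varepsilon_k^{152}\qquad\text{and}\qquad X_l(x_n)=0\ \text{ for } l\ge k+2.$$

**Proof** We show by induction that $x_{n_k}$ is $k$-ready and that

$$\beta:=X_k(x_{n_k})\ge\frac78-5\sum_{l<k}\delta_l.$$

Since $\delta_l=\sqrt{9/10}\,\delta_{l+1}$, the right side is at least $3/4$ for small $\varepsilon_*$. Fix $k<K'$ and write $\varepsilon,p,\delta,\Phi$ for $\varepsilon_k,p_k,\delta_k,\Phi_{\varepsilon_k}$. We take $\varepsilon_*$ so small that a factor $\varepsilon$ absorbs the constants and powers of $p$ below.

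The passage from level $k$ to level $k+1$ has three phases. We allot them $\varepsilon^{-187}$, $\varepsilon^{-145}$ and $\varepsilon^{-153}$ iterations respectively, except that Phase 1 of level $0$ has no time limit. We consider only iterations within these limits, and show that each phase ends in time.

In Phase 1 of level $0$ we shall prove that, after that phase,

$$\phi_n\le\varepsilon_0^{178}.\tag{9}$$

For $k\ge1$, this gives $\phi_n\le\varepsilon_k^{197}$. So the sum of $\phi_n$ over a time-limited phase of level $k$ is at most $\varepsilon_k^{10}$, and its sum over all such phases is at most $1/2$.

It follows that the earlier switches stay off. Indeed, let $l<k$. By Lemma 5(i), only $\mathsf H$ can decrease $\min\{X_{l+1},\varepsilon_{l+1}\}$. Hence $X_{l+1}\ge\varepsilon_{l+1}/2\ge\varepsilon_l$ from time $n_{l+1}$ on, and $s_l=0$.

We shall use three consequences of Lemma 5 and $\xi_n\asymp\|r_n\|^2$. Their hypotheses refer to the point $y_n$.

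(a) If all switches vanish and $X_l\le\varepsilon_l$ for $l>j$, then $\xi_n\lesssim p_j^2\varepsilon_j^{120}$. So $\mathsf B_j$ has length $\lesssim p_j^3\varepsilon_j^{180}$.

(b) If all switches other than $s_k$ vanish and $X_l\le\varepsilon_l$ for $l>k+1$, then $\xi_n\lesssim\varepsilon^{80}$. So $\mathsf S_k$ has length $\lesssim\varepsilon^{159}$.

(c) If $X_k\ge\delta$, then the number $w$ in $\mathsf B_k$ is at least $\varepsilon^{62}$, and $\xi_n\gtrsim\varepsilon^{124}$. Together, $\mathsf B_k$ and $\mathsf S_k$ raise $Y_k$ by at least $\xi_n(w-\varepsilon^{80})\ge\xi_nw/2$.

*Phase 1 lasts until $Y_k>\varepsilon$.* We claim that, up to and including its end,

$$X_k+Y_k\ge\beta-\varepsilon,\qquad X_{k+1}\le\varepsilon^{16}Y_k,\tag{10}$$

and all coordinates after $X_{k+1}$ vanish.

While these properties hold and $Y_k\le\varepsilon$, we have $X_k\ge1/2$. Also, $\mathsf A_k$ and all moves of higher index are idle. The move $\mathsf A_{k-1}$ can only raise $X_k$. By (c) and Lemma 5(iii), the moves $\mathsf B_k,\mathsf S_k$ together do not decrease $X_k+Y_k$. They raise $X_{k+1}$ by at most $\xi_n\varepsilon^{79}$, which is at most $\varepsilon^{16}$ times the gain in $Y_k$.

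The move $\mathsf H$ preserves the second inequality in (10). For $k=0$ it preserves $X_0+Y_0\ge\beta$, and for $k\ge1$ it lowers $X_k+Y_k$ by at most $2\varepsilon^{10}$ in total. This proves the claim.

By (c), each iteration raises $Y_k$ by at least $c\varepsilon^{186}-\phi_n$. For $k=0$, the phase therefore ends because $\phi_n\to0$. For $k\ge1$, it ends in time because $\phi_n\le\varepsilon^{197}$. At its end,

$$\varepsilon<Y_k\le2\varepsilon,\qquad X_k\ge\beta-3\varepsilon,\qquad X_{k+1}\le\varepsilon^{16}.$$

To prove (9), let $k=0$ and consider an iteration of this phase in which $Y_0$ passes from a value at most $\varepsilon/4$ to a value above $\varepsilon/4$. All switches vanish in this iteration. By (a), $\mathsf B_0$ adds at most $Lp^3\varepsilon^{180}$ to $Y_0$, while $\mathsf H$ removes at least $\phi_n\varepsilon/4$. Hence $\phi_n\le\varepsilon^{178}$, and (9) follows because $\{\phi_n\}$ is nonincreasing.

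*Phase 2 lasts until $X_k\le\delta$.* As long as the coordinates after $X_{k+1}$ vanish, (b) and (9) show that $\mathsf A_k,\mathsf S_k,\mathsf H$ have total length at most $\varepsilon^{149}$ per iteration. So $X_{k+1}\le\varepsilon^3$ within the time limit, and those coordinates remain zero.

If $Y_k(x_n)>\varepsilon$, then $s_k(y_n)\ge\varepsilon/4$, and so $\xi_n\gtrsim\varepsilon^{82}$. By (c), $Y_k$ gains at least $c\varepsilon^{144}-\varepsilon^{149}$. Thus $Y_k$ stays above $\varepsilon$. Since $Y_k\le1$, the phase ends in time.

By monotonicity of $\Phi$ and Lemma 5(iv), the moves $\mathsf A_{k-1}$ and $\mathsf B_k$ do not decrease $\Phi(X_k,Y_k)$. The other moves lower it by at most $\varepsilon^4$ in total. It is at least $\beta-3\varepsilon-\delta$ at the start of the phase, and it equals $Y_k+\delta$ at the end. Hence at the end

$$Y_k\ge\beta-2\delta-4\varepsilon.$$

*Phase 3 lasts until $Y_k\le\delta$.* As long as $Y_{k+1}\le\varepsilon^8$, the coordinates after $Y_{k+1}$ remain zero and $s_l=0$ for $l>k$. The move $\mathsf B_{k+1}$ acts only if $X_{k+1}(y_n)>\varepsilon_{k+1}$, and then $s_k(y_n)=0$ too. By (a), its length is at most $Lp^3\varepsilon^{162}\le\varepsilon^{161}$. So $Y_{k+1}\le\varepsilon^8$ holds throughout the time limit.

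The moves $\mathsf B_{k+1},\mathsf S_k,\mathsf H$ have total length at most $\varepsilon^{158}$ per iteration. By Lemma 5(ii), $\mathsf A_k$ raises $X_{k+1}$ by at least $(1-\gamma)\varepsilon^{152}$. Hence the phase ends in time.

The moves $\mathsf A_k$ and $\mathsf B_k$ do not decrease $\Phi(Y_k,X_{k+1})$, and the others lower it by at most $\varepsilon^5$ in total. So at the end

$$X_{k+1}\ge\beta-4\delta-5\varepsilon\ge\beta-5\delta.$$

This point is $(k+1)$-ready, and we call its index $n_{k+1}$.

Finally, Lemma 5(ii) gives $\|RFx_n\|\ge\varepsilon^{62}$ during Phases 1 and 2, and $\|a(x_n)\|\ge\varepsilon^{152}$ during Phase 3. ∎

The next lemma uses the cancellation in (3) to turn such problems into feasibility problems. Consider a problem with $N=M=1$, $f=g=0$, $\lambda A=\partial\Psi_1$, $\lambda B=\partial\Psi_2$, $\|F\|\le2$ and $\|u\|\le1$. Call it *separable* if each $\Psi_i$ is a finite or countable sum of functions of disjoint finite groups of coordinates, each summand being either

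- $h^2/2$, with $h\ge0$ finite and convex and $h(0)=0$, or
- the indicator function of a closed half-line containing $0$.

Chain problems are separable.

**Lemma 7.** *Let $N,M\ge2$, and define*

$$1-\gamma'=2(1-\gamma)/N,\qquad\mu'=2\mu/M,\qquad\eta'=M^2\eta/4.$$

*Let $\{x_n\}$ be generated on a separable problem with parameters $\gamma',\mu',\eta'$. Then there is an MSSFP with $N$ and $M$ sets, satisfying Assumption 1 and of at most twice the dimension, whose iterates with parameters $\gamma,\mu,\eta$ are $(x_n,0)$. Its residuals are at least as large as the original ones.*

**Proof** In each space, add one coordinate for each summand $h^2/2$. Define the first set by imposing all the constraints $E^+$ of Lemma 3 together with the half-line constraints. Define the second set in the same way with $E^-$, and let the remaining sets be the whole space. Put $\tilde F(x,s)=(Fx,0)$ and $\tilde u=(u,0)$. Then $0$ is a solution.

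By Lemma 3, the added components of the two projections cancel. Hence

$$\tilde a(x,0)=\tfrac2N(a(x),0),\qquad\tilde R(z,0)=\tfrac2M(Rz,0).$$

Substitution in Algorithm 1 identifies the iterates. The claim about residuals also follows from Lemma 3. ∎

**Theorem 2.** *Fix $N,M\ge1$ and parameters as in Assumption 1. There is $c>0$, depending only on $\gamma,\mu,\eta,N,M$, with the following property. For every $n\ge1$, there is a problem (2) satisfying Assumption 1, in spaces of dimension $O(\log\log n)$, such that*

$$\operatorname{Res}(x_n)\ge c\qquad\text{and}\qquad\xi_k\le\tfrac14\le\|F\|^{-2}\ \text{ for all }k.$$

*If $N,M\ge2$, the problem can be taken to be an MSSFP.*

**Proof** It suffices to find a chain problem. For (2) we then repeat its operators, and for (1) we apply Lemma 7. In both cases $\|r_k\|\le\varepsilon_*$, which gives the bound on $\xi_k$ for small $\varepsilon_*$.

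Put $\tau_0=\varepsilon_*^3/n$, and let $K$ be the least integer with $\tau_0^{(9/10)^K}>\varepsilon_*$. Then $K=O(\log\log n)$. For $\tau\in[\tau_0,\varepsilon_*]$, consider the chain with $\varepsilon_k=\min\{\tau^{(9/10)^k},\varepsilon_*\}$, and put

$$\Pi(\tau)=\max_{m\le n}\ \max_{k\le K}\ \varepsilon_kX_k(x_m).$$

The proximal maps are jointly continuous in the point and in $\tau$, so $\Pi$ is continuous.

Clearly $\Pi(\varepsilon_*)\ge\varepsilon_*$. For $\tau=\tau_0$, the coordinate $Y_0$ gains at most $\tau_0^2$ per iteration. It therefore stays below $\tau_0/2$ up to time $n$, all later coordinates stay zero, and $\Pi(\tau_0)=\tau_0$. Hence there is $\tau$ with $\Pi(\tau)=\varepsilon_*^2$.

For this $\tau$, let $K'$ be the largest $k$ with $\tau^{(9/10)^k}\le\varepsilon_*$. Then $K'<K$ and $\varepsilon_{K'}>\varepsilon_*^{10/9}$. Apply Lemma 6 with $n_0=1$. If $n\ge n_{K'}$, then $\Pi(\tau)\ge\frac34\varepsilon_*^{10/9}>\varepsilon_*^2$, a contradiction. So $n_k\le n<n_{k+1}$ for some $k<K'$, and

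$$\varepsilon_*^2=\Pi(\tau)\le\varepsilon_{k+1}=\varepsilon_k^{9/10}.$$

Thus $\varepsilon_k\ge\varepsilon_*^3$ and $\operatorname{Res}(x_n)\ge\varepsilon_*^{456}$. ∎

Allowing the constant in a rate to depend on the problem does not help.

**Theorem 3.** *Fix $N,M\ge1$ and parameters as in Assumption 1, and let $0<\rho_n\to0$. There is a problem (2) in $H_1=H_2=\ell_2$, satisfying Assumption 1, for which*

$$\limsup_{n\to\infty}\operatorname{Res}(x_n)/\rho_n=\infty.$$

*If $N,M\ge2$, the problem can be taken to be an MSSFP.*

**Proof** As before, it suffices to construct a separable problem.

A *block* of size $b>0$ and drain $\theta\ge0$ is obtained from a chain problem in two steps. First add $\theta X_0^2/2$ to $\Psi_1$, in which $X_0$ does not otherwise occur. Then replace $\Psi_i$ by $b^2\Psi_i(\cdot/b)$ and $u$ by $bu$.

The iterates of a block, divided by $b$, are those of the undilated problem with $\eta/b^2$ in place of $\eta$. Let $\varepsilon_*(b)\le\sqrt\eta/2$ be admissible in Lemma 6 for this value, and use it for all blocks of size $b$. An orthogonal sum of blocks with sizes $b_m\le2^{-m}$ is separable and has $\xi_n\le1/4$. Its blocks interact only through $\xi_n$.

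Take $b_1=1/2$. Suppose that the first $m-1$ blocks have been chosen, with positive drains, and that $b=b_m$ has been chosen. Put $c_m=b\,\varepsilon_*(b)^{70}$.

*The old blocks become inactive.* Consider the sum of the first $m-1$ blocks; for $m=1$ there is nothing to prove. Since the drains are positive, $|\langle u,x\rangle|=O(\|a(x)\|)$, with a constant depending on these blocks. Also $\|t_n-x_n\|\lesssim d_n^{1/2}$, so $\langle u,t_n\rangle=O(d_n^{1/2})$. By Lemma 4(i),

$$\|x_{n+1}\|^2\le\phi_n^2+(1-\phi_n)\big(\|x_n\|^2-cd_n+O(\phi_nd_n^{1/2})\big)\le(1-\phi_n)\|x_n\|^2+O(\phi_n^2).$$

Thus $x_n\to0$ by Lemma 2.

On a small open cube $\mathcal C$ centered at $0$, we have $RF=0$. There, $a$ multiplies the coordinate $X_0$ of each block by a constant in $(0,1)$ and annihilates the other coordinates. So for large $n$, the $n$th iteration keeps both $y_n$ and $x_{n+1}$ in $\mathcal C$ if $x_n\in\mathcal C$, whatever the step size. Choose $n'\ge m$ such that $x_{n'}\in\mathcal C$, and such that this invariance and $m\rho_n\le c_m$ hold for all $n\ge n'$.

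*The new block produces a large residual.* Add a block of size $b$ and drain $0$, with $\varepsilon_k=\tau^{(9/10)^k}$ and with $K$ maximal subject to $\varepsilon_K\le\varepsilon_*(b)$. Let $\tau\to0$ with $n'$ fixed. Up to time $n'$, only $\mathsf B_0$ and $\mathsf H$ act in the new block. It stays in $b\mathcal K$, remains within $O(\tau^{59})$ of its anchor, and contributes $O(\tau^{59})$ to $r_n$.

Hence, for small $\tau$, the old part of $x_{n'}$ still lies in $\mathcal C$, and the new part divided by $b$ is $0$-ready with $X_0\ge7/8$. From then on, the old blocks contribute nothing to $r_n$. Lemma 6 with $K'=K$ and Lemma 5(ii) give an index $j_m\ge n'$ with

$$\operatorname{Res}(x_{j_m})\ge b\,\varepsilon_K^{62}>c_m.$$

By continuity, $\operatorname{Res}(x_{j_m})>c_m$ persists when the new block is given a small positive drain. Fix such a drain.

*Passing to the infinite sum.* Since $\eta>0$, the map $u\mapsto x_n$ is Lipschitz on the unit ball, with a constant $\Lambda_n$ common to all separable problems. Choose $b_{m+1}\le b_m/2$ with $2b_{m+1}\Lambda_{j_m}\le c_m/8$, and continue.

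In the infinite sum, setting the anchors of all blocks after the $m$th to zero changes $u$ by at most $2b_{m+1}$. Those blocks then stay at zero, and we recover the iterates of the first $m$ blocks. Since $\operatorname{Res}$ is $4$-Lipschitz, the infinite sum satisfies $\operatorname{Res}(x_{j_m})\ge c_m/2\ge m\rho_{j_m}/2$ for every $m$. ∎

The dimension in Theorem 2 has to grow with $n$.

**Proposition 1.** *Fix $N,M,D$ and the parameters. Then $\operatorname{Res}(x_n)\to0$ uniformly over all problems (2) that satisfy Assumption 1 and $\dim H_1\le D$.*

**Proof** For $x,z\in\mathbb B$, Lemma 1(i) gives

$$2\langle a(x),x-z\rangle\ge\|a(x)\|^2-L\operatorname{Res}(z),\qquad 2\langle Gx,x-z\rangle\ge\|RFx\|^2-L\operatorname{Res}(z).$$

Arguing as in (5), we obtain

$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2+L(\operatorname{Res}(z)+\phi_k).\tag{11}$$

Fix an integer $J\ge2$ and put $m_i=J^{16^i}$ for $1\le i\le J$. Let $n>m_J$ be so large that $m_J^2\phi_{n-m_J}\le1$. By Lemma 4, there are $l_i\in[n-m_i,n)$ with $\operatorname{Res}(x_{l_i})\lesssim m_i^{-1/8}$. Comparing volumes, we find $i<j$ with $\|x_{l_i}-x_{l_j}\|\le4J^{-1/D}$.

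Sum (11) over $l_i\le k<n$ with $z=x_{l_j}$. Since $m_j^{-1/8}\le m_i^{-2}$, we get $\|x_n-z\|^2\lesssim J^{-2/D}+1/m_i$. Hence $\operatorname{Res}(x_n)\lesssim J^{-1/D}$, and $J$ is arbitrary. ∎

Theorems 1 and 2 answer our question for feasibility problems.

**Corollary 1.** *Let $W_n$ be the supremum of $\operatorname{Res}(x_n)$ over all MSSFPs with $N$ and $M$ sets that satisfy Assumption 1. If $\min\{N,M\}=1$, then $W_n\to0$ at least at the rate (6). Otherwise $\inf_nW_n>0$.*

The failure can be removed without further operator evaluations. We put squared distances in the numerator, as in [17], and use Pierra's product space [13].

**Corollary 2.** *Suppose that Assumption 1 holds and that $U_j=P_{Q_j}$ for all $j$. Replace $\xi_n$ in Algorithm 1 by*

$$\hat\xi_n=\mu\,\frac{\frac1M\sum_j\|Fy_n-P_{Q_j}Fy_n\|^2}{\|F^*r_n\|^2+\eta}.\tag{12}$$

*Then (6) holds for all $N$ and $M$.*

**Proof** Give $H_2^M$ the averaged inner product, and put $\hat Fx=(Fx,\dots,Fx)$ and $Q=\prod_jQ_j$. Then $\|\hat F\|=\|F\|$, and the modified method is Algorithm 1 for $\hat F$ and the single set $Q$. The two residuals differ by a factor of at most $\sqrt M$, so Theorem 1 applies. ∎

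**Remark 2.**

(i) *Theorem 2 depends on the adaptivity of the step size. With the constant step size $1/8$, Steps 1 and 2 define a nonexpansive mapping $\bar T$, and (5) gives $\operatorname{Res}(x)^2\lesssim\|x-\bar Tx\|$ on $\mathbb B$. For $\phi_n=1/(n+1)$, Lieder's bound $\|x_n-\bar Tx_n\|\le2/n$ [10] then gives $\operatorname{Res}(x_n)=O(n^{-1/2})$.*

(ii) *The lower bounds concern the last iterate. By Lemma 4, the best iterate always has a uniform rate. The lower bounds are also compatible with strong convergence on each fixed problem.*

(iii) *We do not claim that the exponent $1/9$ or the dimension $O(\log\log n)$ is optimal. The constant $c$ obtained in Theorem 2 is extremely small, so the theorem rules out uniform guarantees but does not predict typical numerical behavior.*

## 4 Numerical Example

The chains run for too long to be simulated directly. The switch on which they rest can be seen by evaluating the step sizes in closed form.

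**Example 1.** *Let $H_1=\mathbb R$, $H_2=\mathbb R^3$, $Fx=(x,0,0.03x)$, $\mu=0.9$ and $\eta=0.1$. Take*

$$Q_{1,2}=\{(z,s,h):\ \pm s\ge z_+/10,\ h\le\kappa\}.$$

*At $y=1$, Lemma 3 gives the two residual vectors $\big(1/101,\ \mp10/101,\ (0.03-\kappa)_+\big)$. To three significant figures, we obtain the following values.*

| Switch | $F^*r$ | Step size (3) | Step size (12) |
|---|---|---|---|
| off ($\kappa=0.03$) | $0.00990$ | $0.000881$ | $0.0890$ |
| on ($\kappa=0$) | $0.0108$ | $0.00897$ | $0.0971$ |

*Turning the switch on changes $F^*r$ by about $9\%$. It multiplies the step size (3) by more than $10$, because the large middle components have cancelled. The step size (12) changes by only about $9\%$.*
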